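# Decay Decides: The Sample Complexity of Hyperparameter-Robust Curiosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Curiosity-driven agents add an intrinsic reward to the task reward, and they are sensitive to its coefficient $\beta$. The Hyper algorithm of Wang et al. reduces this sensitivity in experiments, but its analysis prescribes the value of $\beta$. We determine when tuning can be dispensed with in tabular episodic MDPs, for an arbitrary nonincreasing intrinsic reward $f(n)$ of the visit count. We give an explicit formula for the number of episodes, which a version of Hyper attains for every $\beta$ above a threshold, including $\beta=\infty$. In large enough environments, no adaptive choice of $\beta$ and no rule for extracting a policy from the data does better, up to logarithmic factors. The threshold on $\beta$ is also tight up to logarithms. For $f(n)\asymp n^{-\alpha}$ and returns in $[0,1]$, the sample complexity has three phases: $SA(H/\epsilon)^{1/\alpha}$ for $\alpha\le\frac12$, $SAH^{1/\alpha}/\epsilon^2$ for $\frac12\le\alpha\le1$, and $SA(H/\epsilon^2)^\alpha$ for $\alpha\ge1$. Only the decay $1/n$ is minimax optimal, and it needs no tuning. The standard $1/\sqrt n$ bonus loses a factor $H$ under every tuning, and geometric decay needs exponentially many episodes.

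## 1 Introduction

A reinforcement learning (RL) agent that rarely sees a reward needs some other reason to try new things. Curiosity-driven methods provide one by optimizing $r+\beta b$, where the intrinsic reward $b$ fades as a transition becomes familiar [2–5]. If $\beta$ is too small, the agent settles on a poor policy. If it is too large, the agent neglects the task. The range in between depends on the environment.

Wang et al. [1] proposed Hyper to widen this range. Hyper trains a second, bonus-free policy on the same data. It follows that policy for a random initial part of each episode, called *repositioning*, and then hands over to the curious policy. Their experiments show tolerance to large $\beta$. Their theorem, for linear MDPs, fixes $\beta$ at the usual confidence radius, so it does not explain this tolerance.

This leaves two questions. Can an arbitrarily large $\beta$ be as good as the best one? If it can, what determines the efficiency of a curiosity signal? We answer both for count-based curiosity.

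Our contributions are as follows.

- **Tuning is unnecessary.** For every decay profile $f$, we prove one guarantee for Hyper that holds for all $\beta$ above an explicit threshold (Theorem 4.1). Below the threshold, up to a logarithm, no amount of data suffices (Theorem 4.3).
- **Tuning cannot repair a wrong decay.** We prove a matching lower bound for every agent that is greedy for some $\beta\ge0$ at each step, however $\beta$ is chosen and however the final policy is computed (Theorem 4.2).
- **One decay is optimal.** We obtain the phase diagram for power laws and show that $1/n$ is, up to logarithms, the only polynomial or faster decay that attains the minimax rate (Corollaries 4.4 and 4.5). The resulting algorithm uses no bonus coefficient, confidence level or target accuracy, and has no burn-in cost.

## 2 Preliminaries

An episodic MDP has $H$ layers, at most $S$ states per layer, at most $A\ge2$ actions per state, and a fixed initial state $s_1$. Playing a triple $x=(h,s,a)$ draws an outcome $(r,s')$ from an unknown law $\mathbb P_x$. The state $s'$ is either terminal or in layer $h+1$. Value functions vanish at terminal states and after layer $H$.

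Rewards are nonnegative, and every path assembled from outcomes in the supports has total reward at most $1$. This normalization [7] covers goal-reaching tasks, and it covers per-step rewards in $[0,1]$ after division by $H$. The *error* of a random output policy $\pi$ is $\mathbb E[V^\star-V^\pi]$, with values taken at $s_1$. The minimax number of episodes for error $\epsilon$ is $\tilde\Theta(SAH/\epsilon^2)$ [8, 9].

A *profile* is a nonincreasing function $f:\{0,1,\dots\}\to[0,1]$ with $f(0)=1$. Let $\bar n(x)$ be the number of earlier visits to $x$, rounded down to a power of two, with $\bar n(x)=0$ if there were none. Let $\hat{\mathbb E}_x$ denote the average over the first $\bar n(x)$ outcomes at $x$, and put $\hat{\mathbb E}_x=0$ if $x$ is unvisited. For $\beta\ge0$ define

$$
\hat Q^\beta(x)=\min\Big\{1+\beta,\ \beta f(\bar n(x))+\hat{\mathbb E}_x\big[r+\hat V^\beta_{h+1}(s')\big]\Big\},\qquad \hat V^\beta_h(s)=\max_a\hat Q^\beta(h,s,a),\tag{1}
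$$

except that $\hat Q^\beta(x)=1+\beta$ at unvisited triples. Let $\hat\pi^\beta$ be the greedy policy, with ties broken in a fixed order. We call $\hat\pi^0$ the *exploitation policy*.

Dividing (1) by $\beta$ and writing $\lambda=1/\beta$ gives

$$
U(x)=\min\Big\{1+\lambda,\ f(\bar n(x))+\hat{\mathbb E}_x\big[\lambda r+U_{h+1}(s')\big]\Big\},\qquad U_h(s)=\max_aU(h,s,a),\tag{2}
$$

with $U(x)=1+\lambda$ at unvisited triples. Taking $\lambda=0$ defines the purely curious policy $\hat\pi^\infty$.

An **$f$-driven agent** chooses some $\beta\in[0,\infty)$ at every step, by any randomized rule depending on its history, and plays any maximizer of $\hat Q^\beta$. After $K$ episodes it outputs a deterministic Markov policy, again by any randomized rule. This class includes fixed and annealed coefficients, learned controllers for $\beta$, decoupled learners, and all ways of switching between exploitation and exploration.

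Unless stated otherwise, $K=mSA$ for a positive integer $m$, and $0<\epsilon\le1/8$. We write $N=SAH$ and $\iota=\ln(2NK^2)$.

## 3 Warm-up Example

The calculation in this section is heuristic and is not used in the proofs.

Suppose the agent starts with two choices. One is a coin of unknown bias, which has been tried $n$ times. The other pays a sure reward and opens a door to a rewardless wing. If the coin currently looks worse, only curiosity can bring the agent back to it. That happens only while $f(n)$ exceeds the curiosity available behind the door. Increasing $\beta$ scales both sides of this comparison.

There are two ways to keep the wing interesting for $mSA$ episodes.

- A *large* wing has $SA$ triples in each of $H$ layers. It still offers $Hf(m)$ at the end. With $f(n)=1/\sqrt n$, the coin is abandoned at $n\approx m/H^2$.
- A wing with *rare rooms* leads to something new with probability about $1/m$ per step. It still offers $H/m$. With $f(n)=1/n^2$, the coin is abandoned at $n\approx\sqrt{m/H}$.

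Slow decay is therefore vulnerable to size, and fast decay to rarity. With $f(n)=1/n$, both wings leave the coin $m/H$ samples.

## 4 Algorithm and Theoretical Results

We study the following tabular form of Hyper.

> **Algorithm 1: Hyper with profile $f$ and coefficient $\beta\in(0,\infty]$**
>
> For $k=1,\dots,K$:
> 1. Compute $\hat\pi^0_k$ and $\hat\pi^\beta_k$ from the data so far.
> 2. Draw a length $L^k\in\{0,\dots,H\}$ independently of the past.
> 3. *Repositioning:* follow $\hat\pi^0_k$ at steps $h\le L^k$.
> 4. *Exploration:* follow $\hat\pi^\beta_k$ at steps $h>L^k$.
>
> Output $\hat\pi^0_k$ for a uniformly random $k$.

### 4.1 Theoretical Results

Let $F(m)=\sum_{n=0}^{m-1}f(n)$, and define

$$
d_f(m)=\frac{H\,F(m)}{m},\qquad w_f(\epsilon)=\min_{1\le n\le H/\epsilon^2}\ \max\{\epsilon\sqrt n,\ \epsilon^2n\}\,f(n).
$$

The first quantity measures how much curiosity a distracting region can still offer after $mSA$ episodes. The second is the least curiosity attached to an uncertainty worth $\epsilon$ in value. Learning succeeds when the first falls below the second.

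**Theorem 4.1 (every large coefficient works).** *Suppose $d_f(m)\le w_f(\epsilon)$, and let $B=\iota\epsilon/w_f(\epsilon)$.*

*(a) If $\mathbb P(L^k=0)\ge p$ and $\mathbb P(L^k=H)\ge p$, then for every MDP and every $\beta\in[B,\infty]$, Algorithm 1 has error at most $64\iota^4\epsilon/p$.*

*(b) If $\mathbb P(L^k=0)\ge p$ and $B\le\beta<\infty$, then $\frac1K\sum_k\mathbb E\big[V^\star-V^{\hat\pi_k^\beta}\big]\le(\beta/B)\cdot64\iota^4\epsilon/p$.*

Part (b) with $L^k\equiv0$ covers the ordinary curiosity-driven agent, whose bound grows linearly in $\beta$. Part (a) gives Hyper the best of these bounds at every $\beta\ge B$.

In the next two theorems, $c$ and $C$ are positive universal constants.

**Theorem 4.2 (no tuning does better).** *Let $S\ge C\iota^2$ and $H\ge C\ln S$, and put $\bar w=\min\{1,d_f(m)\}/(C\iota^3)$. Suppose $w_f(\epsilon)\le\bar w$, that is, some integer $1\le n\le H/\epsilon^2$ satisfies*

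$$\max\{\epsilon\sqrt n,\epsilon^2n\}f(n)\le\bar w.$$

*If this $n$ is less than $1/\epsilon^2$, suppose also that $f(\lfloor S/8\rfloor)\le\bar w$. Then every $f$-driven agent has error at least $c\epsilon$ on some MDP.*

**Theorem 4.3 (small coefficients fail).** *Let $S\ge2$ and $H\ge4$. For every $K$, an $f$-driven agent that only uses $\beta\le\epsilon/(25w_f(\epsilon))$ has error at least $c\epsilon$ on some MDP.*

Both lower bounds hold, with the same proofs, if counts are not rounded or if the cap and initial value $1+\beta$ in (1) is increased.

### 4.2 Which Curiosity Is Efficient

**Corollary 4.4 (phase diagram).** *For $f(n)=(1+n)^{-\alpha}$ with fixed $\alpha>0$, the following quantities are sufficient for Algorithm 1 with constant $p$, and necessary for every $f$-driven agent, up to logarithmic factors.*

| Decay | Episodes for error $\epsilon$ | Smallest usable $\beta$ |
|---|---|---|
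| $0<\alpha\le\frac12$ | $SA\,(H/\epsilon)^{1/\alpha}$ | $1$ |
| $\frac12\le\alpha\le1$ | $SA\,H^{1/\alpha}/\epsilon^2$ | $\epsilon^{1-2\alpha}$ |
| $\alpha\ge1$ | $SA\,(H/\epsilon^2)^{\alpha}$ | $H^{\alpha-1}\epsilon^{1-2\alpha}$ |

*The lower bounds on episodes assume that $S$, $H$ and $1/\epsilon$ exceed a polylogarithm of $NK$. For $\alpha<\frac12$ they also assume $S\ge8\epsilon^{-1/\alpha}$.*

*For $f(n)=\gamma^n$ with fixed $\gamma\in(0,1)$ and $H\ge C\ln(H/\epsilon)$, every $f$-driven agent needs $\exp(\Omega(H/\epsilon^2))$ episodes on MDPs of size polynomial in $H/\epsilon$.*

Common signals fall in different places on this diagram once they are specialized to one-hot features.

- Pseudo-counts [3] and the elliptical bonus analyzed in [1] have $\alpha=\frac12$.
- The posterior variance of a Gaussian mean has $\alpha=1$.
- The squared error of a ridge predictor of a fixed target, an idealization of [4], has $\alpha=2$. Training that predictor with one constant-size gradient step per visit gives geometric decay.

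**Corollary 4.5 (the optimal decay is unique).** *Suppose $f(n)=O(n^{-\alpha})$ for some $\alpha>0$. The following are equivalent.*

1. *For some $a\ge0$ and all $S,A,H,m$, some $f$-driven agent has worst-case error $O(\iota^a\sqrt{SAH/K})$.*
2. *For some $b\ge0$ and all large $n$, $(\ln n)^{-b}\le nf(n)\le(\ln n)^b$.*

*In that case Algorithm 1 attains this rate with $\beta=\infty$ and $L^k$ uniform on $\{0,H\}$.*

In particular, it is minimax optimal up to logarithms to toss a fair coin before each episode, and then be either purely greedy or purely curious with $f(n)=1/(1+n)$.

## 5 The Roles of Repositioning & Exploration

### 5.1 Why the Coefficient Drops Out

Algorithm 1 computes one value function with no bonus and one with too much. The mixture

$$Y=\Big(1-\frac B\beta\Big)\hat V^0+\frac B\beta\,\hat V^\beta$$

satisfies the optimistic Bellman inequality with exactly the well-tuned coefficient $B$ (Lemma A.1). The algorithm never forms $Y$ and need not know $B$. The analysis nevertheless obtains $V^\star\le Y+\tilde O(\epsilon)$.

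The difference $Y-\hat V^0$ is at most $B$ times the curiosity that the exploration policy expects to collect. That curiosity averages $\tilde O(d_f(m))$, whatever $\beta$ is.

### 5.2 What Repositioning Adds

Exploration thus keeps $\hat V^0$ from being much too low. We must also keep it from overstating the value of its own policy. Episodes with $L^k=H$ do this, because they collect data exactly where $\hat\pi^0$ goes. No pessimistic penalty is needed.

The proof uses only the two ends of the law of $L^k$. A geometric law with stopping probability $1/H$, capped at $H$, is covered with $p$ of order $1/H$. Putting constant mass at $0$ removes this loss.

## 6 Related Work

Decoupling exploitation from exploration was studied empirically in [17, 18], and [1] added repositioning. Other methods adapt $\beta$ during training [19, 20] or select among confidence scalings with regret guarantees [21]. Theorem 4.2 limits what adapting $\beta$ can achieve in the worst case for a fixed count-based signal.

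The closest theoretical results concern particular bonuses. Kolter and Ng [13] showed that a fixed multiple of a bonus decaying polynomially faster than $1/\sqrt n$ can fail to find a near-optimal policy. Theorem 4.3 is a quantitative version for all profiles. Faster decays are studied for bandits in [14]. Ménard et al. [11] saved a factor $H$ over the reward-free bound of Kaufmann et al. [12] by replacing $1/\sqrt n$ with a calibrated $1/n$ bonus. Lee and Oh [10] obtained minimax regret with a tuned bonus $c/n$, up to an additive term quadratic in $S$. These works do not give guarantees uniform in the coefficient, or matching lower bounds over all tunings. Bonuses that use empirical variances [6, 9] are also minimax optimal. They are not functions of the count alone, so Theorem 4.2 does not apply to them.

Exploration for several or unknown rewards attains optimal rates through purpose-built procedures [15, 16]. Viteri et al. [24] give examples in which maximizing an intrinsic reward does not lead to informative actions. Our question is the finite-sample cost of following a given signal.

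We borrow three ideas. Lemma A.2 is a form of the quasi-optimism of Lee and Oh [10]. Lemma A.3 adapts the union bound over rounded count tables of Zhang, Chen, Lee and Du [9]. Running the greedy policy to correct its own overestimates appears in hybrid RL [22] and in ranking and selection [23].

## 7 Conclusion

For count-based curiosity, the worst-case sample complexity is determined by the decay of the signal. Hyper reaches it at every sufficiently large coefficient, and no tuning improves on it by more than logarithmic factors.

The results are tabular and worst-case, so tuning may still help on a particular task. The hard instances use sparse rewards and early termination. We have not determined the rate for $\alpha<\frac12$ in small state spaces, or whether decoupling alone achieves Theorem 4.1(a).

## A Proof of Efficiency

We use the standard construction in which each triple $x$ has its own independent *stack* of i.i.d. outcomes, and the $i$th visit reveals the $i$th item.

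Let $J=\lfloor\log_2K\rfloor+1\le\iota$. A *table* assigns to each triple a number in $\{0,1,2,4,\dots,2^{J-1}\}$. Any table, used as $\bar n$, defines the recursions (1) and (2). Their values in layer $h$ depend only on the table and on the stacks in layers $h,\dots,H$.

For $0<\eta\le1/8$, define $g_\eta(y)=(1-4\eta)y+\eta y^2$ on $[0,2]$. We have $g_\eta(0)=0$, and the slope of $g_\eta$ lies in $[\frac12,1]$. Moreover $g_\eta(y)\ge y-4\eta$ for $y\le1$. For a random variable $Z\in[0,2]$, and for $r,y\ge0$ with $r+y\le2$,

$$\mathbb E g_\eta(Z)=g_\eta(\mathbb EZ)+\eta\operatorname{Var}Z,\qquad g_\eta(r+y)\le r+g_\eta(y).\tag{3}$$

Write $w=w_f(\epsilon)$ and assume $d_f(m)\le w$. Then $w>0$. Taking $n=1$ shows $w\le\epsilon$, so $B\ge1$ and $\lambda\le1/B\le1$.

We also have $m\ge H/\epsilon^2$. Otherwise $n=m$ is admissible in the definition of $w$. This forces $f(m)>0$ and $w<Hf(m)\le d_f(m)$, a contradiction. Hence

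$$N/K=H/m\le\min\{\epsilon^2,\ d_f(m)\}.\tag{4}$$

**Lemma A.1 (interpolation).** *Let $Y=(1-B\lambda)\hat V^0+BU$ and $x=(h,s,a)$. If $x$ is unvisited, then $Y_h(s)\ge1$. In all cases,*

$$Y_h(s)\ge\min\big\{1,\ Bf(\bar n(x))+\hat{\mathbb E}_x[r+Y_{h+1}(s')]\big\}.$$

*Proof.* Backward induction gives $U(x)\ge\lambda\hat Q^0(x)$. Both coefficients in $Y$ are nonnegative, so

$$Y_h(s)\ge y:=(1-B\lambda)\hat Q^0(x)+BU(x).$$

If $\hat Q^0(x)=1$, which includes the unvisited case, then $y\ge1$. If $U(x)=1+\lambda$, then $y\ge B\ge1$. Otherwise neither cap is active, and adding the two recursions gives $y=Bf(\bar n(x))+\hat{\mathbb E}_x[r+Y_{h+1}(s')]$. ∎

**Lemma A.2 (near-optimism).** *With probability at least $1-1/K$, every table satisfies $V^\star\le Y_1(s_1)+(\iota+4)\epsilon$.*

*Proof.* Write $g=g_\epsilon$. Fix $x=(h,s,\pi^\star_h(s))$ and let $Z=r+V^\star_{h+1}(s')\in[0,1]$. By (3), and because $g$ is $1$-Lipschitz,

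$$\mathbb E_xg(Z)=g(V^\star_h(s))+\epsilon\operatorname{Var}_xZ\ \ge\ g(V^\star_h(s))+\epsilon\operatorname{Var}_xg(Z).$$

Apply Lemma D.1(a) with Markov's inequality, and also Hoeffding's inequality. With probability at least $1-2e^{-\iota}$, the average of $g(Z)$ over the first $n$ items is at least $g(V_h^\star(s))-e_n$, where

$$e_n=\iota\min\Big\{\frac1{\epsilon n},\frac1{\sqrt n}\Big\}=\frac{\iota\epsilon}{\max\{\epsilon^2n,\epsilon\sqrt n\}}.$$

A union bound over $x$ and the $J$ values of $n$ costs at most $2NJe^{-\iota}\le1/K$.

If $n\le H/\epsilon^2$, the definition of $w$ gives $e_n\le Bf(n)$. If $n>H/\epsilon^2$, then $e_n\le\iota\epsilon/H$. So by (3), whenever $x$ is visited,

$$Bf(\bar n(x))+\hat{\mathbb E}_x\big[r+g(V^\star_{h+1}(s'))\big]\ge g(V_h^\star(s))-\iota\epsilon/H.$$

Lemma A.1 and backward induction now give $Y_h\ge g(V_h^\star)-(H-h+1)\iota\epsilon/H$. Finally, $g(V^\star)\ge V^\star-4\epsilon$. ∎

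The next lemma compares an empirical value with what its policy really collects. We state it for a general function $W$ because we use it three times.

**Lemma A.3 (on-policy error).** *Fix $\kappa\in\{0,1\}$ and $0<\eta\le1/8$. Suppose each table determines, from the items it uses, a policy $\pi$, a function $b\ge0$ on triples, and value functions $W_h\in[0,2]$ such that:*

1. *$W_h$ uses only stacks in layers $h,\dots,H$;*
2. *$Z:=\kappa r+W_{h+1}(s')$ lies in $[0,2]$;*
3. *$W_h(s)\le b(x)+\hat{\mathbb E}_xZ$ for $x=(h,s,\pi_h(s))$.*

*Mark the quantities of episode $k$ by the index $k$, and let $x_h^k$ be the triples played. If, given the past, episode $k$ follows $\pi_k$ throughout with probability at least $p$, as decided by $L^k$, then*

$$\sum_k\mathbb E\big[g_\eta(W^k_1(s_1))-\kappa V^{\pi_k}\big]\le\frac1p\Big(\mathbb E\sum_{k,h}b_k(x_h^k)+\frac{2N\iota^3}\eta\Big).$$

*Proof.* Let $\zeta(x)=[\hat{\mathbb E}_xZ-\mathbb E_xZ-\eta\operatorname{Var}_xZ]_+$, which vanishes at unvisited triples. The function $g_\eta$ is increasing and $1$-Lipschitz. So condition 3 and (3) give

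$$g_\eta(W_h(s))\le g_\eta(\mathbb E_xZ)+\eta\operatorname{Var}_xZ+b(x)+\zeta(x)\le\mathbb E_x\big[\kappa r+g_\eta(W_{h+1}(s'))\big]+b(x)+\zeta(x).$$

Unrolling under the true dynamics yields

$$g_\eta(W_1(s_1))-\kappa V^\pi\le\mathbb E_\pi\sum_h(b+\zeta)(x_h).$$

Since $b+\zeta\ge0$, the right side in episode $k$ is at most $1/p$ times the conditional expectation of $\sum_h(b_k+\zeta_k)(x_h^k)$. It remains to show

$$\mathbb E\sum_{k,h}\zeta_k(x^k_h)\le2N\iota^3/\eta.\tag{5}$$

Fix $0\le j<J$. A triple $x$ is visited at most $2^j$ times while $\bar n(x)=2^j$. Bound $\zeta_k(x)$ at all these visits by its largest value among them. The total contribution of such visits is then at most

$$\Sigma=\sum_{x\in\mathcal X}\sum_{i=1}^{2^j}\big(Z^x_i-\mathbb E_xZ^x-\eta\operatorname{Var}_xZ^x\big).$$

Here $\mathcal X$ is the set of triples whose largest value is positive. The function $Z^x$ is computed from the table at which that value occurs, and $Z_i^x$ is its value on the $i$th item of the stack of $x$.

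Call $\mathcal X$, together with these tables, a *selection*. The tables of a run increase coordinatewise, so they lie on one maximal chain of tables. A maximal chain is specified by the order of its at most $NJ$ increments. Each triple is either omitted or assigned one table of the chain. The number of selections is therefore at most $N^{NJ}(NJ+2)^N\le e^{2N\iota^2}$.

For a fixed selection, $\mathbb Ee^{\eta\Sigma}\le1$. To see this, condition on the stacks in layers $2,\dots,H$. This fixes all terms from those layers, and also the functions $Z^x$ of layer $1$. The remaining factors are independent, and each has mean at most $1$ by Lemma D.1(a). Repeat for layers $2,3,\dots,H$.

By Jensen's inequality, the maximum of $\Sigma$ over selections has expectation at most $2N\iota^2/\eta$. Summing over $j$ proves (5). ∎

**Proof of Theorem 4.1.** Define the empirical task value of the exploration policy, and its remaining intrinsic value, by

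$$\mathcal E_h(s)=\hat{\mathbb E}_x[r+\mathcal E_{h+1}(s')],\qquad\mathcal I_h=U_h-\lambda\mathcal E_h,\qquad x=(h,s,\hat\pi^\beta_h(s)).$$

The reward normalization gives $\mathcal E\in[0,1]$. Backward induction gives $\mathcal E\le\hat V^0$, and we saw that $\lambda\hat V^0\le U$. Hence $\mathcal I\in[0,2]$. Subtracting the recursion of $\lambda\mathcal E$ from (2) gives

$$\mathcal I_h(s)\le2f(\bar n(x))+\hat{\mathbb E}_x\mathcal I_{h+1}(s'),$$

where the factor $2$ covers unvisited triples. Neither $r$ nor $\beta$ appears in this inequality.

A triple visited $n$ times collects bonuses totalling at most

$$\sum_{i<n}f(\lfloor i/2\rfloor)\le2F(n)\le2(1+n/m)F(m).$$

Each layer has at most $SA$ triples and receives at most $mSA$ visits. Therefore $\sum_{k,h}f(\bar n_k(x_h^k))\le4Kd_f(m)$.

Write $\langle\cdot\rangle$ for the expected average over episodes, with all values taken at $s_1$. Apply Lemma A.3 to $W=\mathcal I$, with $\pi=\hat\pi^\beta$, $\kappa=0$, $b=2f(\bar n)$ and $\eta=1/8$. Since $g_{1/8}(y)\ge y/2$, (4) gives

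$$\langle\mathcal I\rangle\le\frac2p\big(8d_f(m)+16\iota^3N/K\big)\le48\iota^3w/p.\tag{6}$$

Next apply it to $W=\hat V^0$, with $\pi=\hat\pi^0$, $\kappa=1$, $b=\mathbf 1\{\bar n=0\}$ and $\eta=\epsilon$. The terms $b$ sum to at most $N$, so (4) gives

$$\langle\hat V^0-V^{\hat\pi^0}\rangle\le4\epsilon+3\iota^3\epsilon/p.\tag{7}$$

Because $\mathcal E\le\hat V^0$, we have $Y\le\hat V^0+B\mathcal I$. Lemma A.2 and $1/K\le\epsilon$ give $\langle V^\star-Y\rangle\le(\iota+5)\epsilon$. Combining these with (6), (7) and $Bw=\iota\epsilon$,

$$\langle V^\star-V^{\hat\pi^0}\rangle\le(\iota+9)\epsilon+(48\iota^4+3\iota^3)\epsilon/p\le64\iota^4\epsilon/p.$$

This proves (a).

For (b), use $Y\le\beta U=\mathcal E+\beta\mathcal I$. Lemma A.3 with $W=\mathcal E$, $\pi=\hat\pi^\beta$, $\kappa=1$, $b=0$ and $\eta=\epsilon$ bounds $\langle\mathcal E-V^{\hat\pi^\beta}\rangle$ by the right side of (7). Conclude as before, with $\beta w=(\beta/B)\iota\epsilon$. ∎

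## B Proofs of the Lower Bounds

We first build a rewardless wing that stays interesting in the agent's own empirical model. A rare room cannot attract the agent before it is discovered, so the wing has rooms at every scale of rarity.

**Lemma B.1 (the wing).** *Let $S\ge C\iota^2$ and $H\ge C\ln S$. There is a rewardless MDP with one entrance, at most $H/2$ layers and at most $S/2$ states per layer, and a number $u$ with*

$$c_0\min\{1,d_f(m)\}/\iota^2\le u\le1,$$

*where $c_0>0$ is universal, with the following property. On an event of probability at least $1/2$ determined by its stacks, after any sequence of at most $K$ visits, $\hat V^\beta(\text{entrance})\ge\beta u$ for all $\beta\ge0$.*

*Proof.* **Construction.** Choose $j\in\{1,\dots,m\}$ maximizing $jf(j-1)$, and put $\varphi=f(j-1)>0$. Then $F(m)\le j\varphi(1+\ln m)\le j\varphi\iota$. Set

$$H'=\lfloor H/4\rfloor,\qquad\tau=\min\{H',\lceil1/\varphi\rceil\},\qquad G=\lfloor H'/\tau\rfloor.$$

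Let $M$ be the largest power of two not exceeding $S/(16\iota)$, and let $R=MA$. For large $C$ we have $R\ge SA/(32\iota)\ge64\iota$.

The entrance begins a corridor of single-action states. The corridor has $G$ gates spaced $\tau$ steps apart, the first at the entrance. At gate $g$ the agent exits with probability $\gamma_g=1/(G-g+1)$, so its exit gate is uniform. On exit it enters room $(g,i)$ with probability $p_i=2^{-\min\{i,J\}}$, for $1\le i\le J+1$.

A room is a binary tree, navigated deterministically by two actions, with $M$ leaves. Each leaf is the first state of its own lane of $\tau$ states. Every lane state has $A$ actions, all leading to the next state of the lane. The episode terminates at the end of the lane.

Fix $i$ and a layer. Trees belonging to different gates are at different depths in this layer, so together they use fewer than $M$ internal nodes. Lanes belonging to different gates occupy disjoint layers. Each layer therefore has at most $2M(J+1)+1\le S/2$ states. The number of layers is at most $H'+1+\log_2M\le H/2$.

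**Fresh rooms.** Call a room *fresh* if it has been entered fewer than $Rj$ times. Some lane of a fresh room has fewer than $Aj$ visits. Every state of that lane has an action with count at most $j-1$, and hence with bonus at least $\beta\varphi$. Visited deterministic transitions are estimated exactly, and unvisited triples have value $1+\beta$. So the root of a fresh room has value at least $\beta\min\{1,\tau\varphi\}$.

**The event.** Let $X_{g,i}(t)$ count the exits to room $(g,i)$ among the first $t$ items of the stack of gate $g$. By Lemma D.1(b) and a union bound, with probability at least $1/2$ both of the following hold:

- $t\gamma_gp_i/2-\iota\le X_{g,i}(t)\le2t\gamma_gp_i+\iota$ for all $g$, $i$ and $t\le K$;
- each gate has at most $2K/G+\iota$ exits in the first $K$ passes through the corridor.

The corridor offers no choices, so this event depends only on its stacks.

**Many recorded exits lead to fresh rooms.** Consider a visited gate $g$ with rounded count $\bar n$, and put $y=\bar n\gamma_g\le K$. Its true count is below $2\bar n$. Room $(g,i)$ has therefore been entered at most $4yp_i+\iota$ times, and it is fresh whenever $yp_i\le Rj/8$.

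If this inequality holds for $i=1$, all rooms of the gate are fresh. Otherwise take the least $i$ for which it holds. Such an $i$ exists because $yp_J\le1$. Then $yp_i>Rj/16$, so the model records at least $Rj/32-\iota\ge Rj/64$ exits to this fresh room. It records at most $2K/G+Rj$ exits in total at this gate. In both cases, a fraction at least $\min\{1,GRj/K\}/192$ of the recorded exits lead to fresh rooms.

Backward induction along the corridor now gives $\hat V^\beta\ge\beta u$ at all its states, where

$$u=\tfrac1{192}\min\{1,GRj/K\}\min\{1,\tau\varphi\}.$$

If $\tau=\lceil1/\varphi\rceil$, then $\tau\varphi\ge1$ and $G\ge H'\varphi/4$. Otherwise $G=1$, $\tau\varphi=H'\varphi<1$ and $Rj\le K$. In either case,

$$u\ge\tfrac1{192}\min\{1,\ H'Rj\varphi/(4K)\}.$$

Substituting $R\ge SA/(32\iota)$ and $j\varphi\ge F(m)/\iota$ finishes the proof. ∎

Next we describe the action whose value the agent fails to learn. Let $\nu$ be a power of two, and let $\theta\in(0,1]$ satisfy $\theta=1$ or $\theta\nu\ge128$. Put

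$$\delta=\frac1{100\sqrt{\theta\nu}},\qquad\Delta=\frac16\sqrt{\theta/\nu}.$$

A *coin* of sign $\sigma\in\{+1,-1\}$ is an action that, with probability $\theta$, ends the episode with a Bernoulli$(\frac12+\sigma\delta)$ reward. Otherwise it moves to a fixed state with no reward.

Let $T$ be the number of terminations among its first $\nu$ items, and let $\hat\theta=T/\nu$. The coin is *unlucky* if $\hat\theta\ge\theta/2$ and at most $T/2-\sqrt T/4$ of these terminations pay $1$. In that case the average reward of the first $\nu$ items is at most $\hat\theta/2-\Delta$.

**Lemma B.2 (an abandoned coin).** *Consider two MDPs that differ only in the sign of one coin. Let $E$ be an event of probability at least $1/4$ determined by the other stacks. Suppose that, on $E$, an unlucky coin is played at most $\nu$ times. Then every event $O$ determined by the output satisfies $\mathbb P_+(O^c)+\mathbb P_-(O)\ge1/80$.*

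*Proof.* Let $P_+,P_-,P_0$ be the laws of the first $\nu$ items with reward bias $+\delta,-\delta,0$.

Under $P_0$, we have $\hat\theta\ge\theta/2$ with probability at least $31/32$. This is trivial if $\theta=1$ and follows from Chebyshev's inequality otherwise. Lemma D.1(d) then shows $P_0(\text{unlucky})\ge0.09$.

Also $\mathrm{KL}(P_\pm\|P_0)\le4\theta\nu\delta^2$. By Pinsker's inequality, each $P_\pm$ is within $0.015$ of $P_0$ in total variation. Hence

$$\sum_{\omega\text{ unlucky}}\min\{P_+(\omega),P_-(\omega)\}\ge1/20.$$

When $E$ holds and $\omega$ is unlucky, the rest of the coin's stack is never read. The output is then the same function of $\omega$, the other stacks and the agent's randomness in both MDPs. The last two are independent of $\omega$ and have the same law in both. Each such realization belongs to $O$ or to $O^c$, which gives the lower bound $\frac14\cdot\frac1{20}$. ∎

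**Proof of Theorems 4.2 and 4.3.** For Theorem 4.2, take $n$ from its hypothesis. For Theorem 4.3, take a minimizer in the definition of $w_f(\epsilon)$. Put $w=\max\{\epsilon\sqrt n,\epsilon^2n\}f(n)$, and let $\nu$ be the power of two in $[4n,8n)$.

For Theorem 4.2 we use the wing, for which $u\ge c_0C\iota\bar w$. For Theorem 4.3 we replace the wing and the states leading to it by termination, and put $u=0$.

**Case 1: $n\ge1/\epsilon^2$.** Let

$$\ell=\max\{1,\lfloor\epsilon^2n/4\rfloor\},\qquad\theta=1/(2\ell).$$

Then $\epsilon^2n/8\le\ell\le\min\{\epsilon^2n,H/4\}$. It follows that $128\le\theta\nu\le32/\epsilon^2$ and $\ell f(\nu)\le w$.

The MDP is a line of states $z_1=s_1,z_2,\dots,z_{\ell+1}$. The last has a single action, which pays $\frac12$ and terminates. Each $z_i$ with $i\le\ell$ has two actions.

- A coin of sign $\sigma_i$, which continues to $z_{i+1}$ unless it terminates.
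- A *safe* action. With probability $\theta/8$ it pays $\frac12$ and exits toward the wing. Otherwise it moves to $z_{i+1}$ with no reward.

Exits pass through single-action waiting states to the entrance of the wing in layer $\ell+1$.

Fix $i$. Let $E$ be the event that the conclusion of Lemma B.1 holds, if there is a wing, and that the running exit frequency of the safe action at $z_i$ is always at most $\theta/2$ and is at least $\theta/16$ from sample $\nu$ on. By Lemma D.1(c) and independence, $\mathbb P(E)\ge1/4$.

Suppose $E$ holds and the coin at $z_i$ is unlucky and has been played exactly $\nu$ times. Fix $\beta$ and write $v=\hat V^\beta(z_{i+1})$. Backward induction through the safe actions shows $\frac12\le v\le1+\beta$. Put $v_0=\hat\theta/2+(1-\hat\theta)v$. Then

$$\hat Q^\beta(\text{coin})\le v_0+\beta f(\nu)-\Delta,\qquad v_0+\beta\hat\theta\le1+\beta.\tag{8}$$

Let $\bar n$ and $\hat e$ be the rounded count and the empirical exit frequency of the safe action, with $\hat e=0$ if it is unvisited. Since $\hat e\le\hat\theta$ and $v\ge\frac12$, we have $\hat e/2+(1-\hat e)v\ge v_0$. The waiting states have value at least $\beta u$. Using the second part of (8) for the cap,

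$$\hat Q^\beta(\text{safe})\ge v_0+\beta\min\{\hat\theta,\ f(\bar n)+\hat eu\}.\tag{9}$$

For Theorem 4.2, large $C$ gives $u\ge32w$, and so $f(\nu)\le\theta u/16\le\hat\theta$. If $\bar n\le\nu$, then $f(\bar n)\ge f(\nu)$. If $\bar n>\nu$, then $\hat eu\ge f(\nu)$. The minimum in (9) is thus at least $f(\nu)$.

For Theorem 4.3, we have $\beta f(\nu)\le1/(25\epsilon n)$ and $\Delta\ge1/(24\epsilon n)$.

In both settings, (8) and (9) make the safe action strictly preferable for every permitted $\beta$. The coin is never played again, so Lemma B.2 applies. With independent uniform signs, the output takes the wrong action at $z_i$ with probability at least $1/160$. Here the right action is the coin if $\sigma_i=+1$ and the safe action otherwise.

To bound the cost of a mistake, write $V^\star(z_{i+1})=\frac12+y$, where $0\le y\le\ell\theta\delta=\delta/2$. Then

$$Q^\star(\text{coin})-Q^\star(\text{safe})=\sigma_i\theta\delta-\tfrac78\theta y,$$

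so the wrong action has gap at least $\theta\delta/2$. Every policy reaches each $z_i$ with probability at least $1-\ell\theta=\frac12$. By the performance difference identity, the error averaged over the signs is at least

$$\ell\cdot\frac1{160}\cdot\frac{\theta\delta}4=\frac\delta{1280}\ge c\epsilon.$$

**Case 2: $n<1/\epsilon^2$.** Let $\theta=1$ and $q=\epsilon\sqrt n$, so that $w=qf(n)$. The initial state has two actions.

- *Safe* pays $\frac12+q\delta/2$ and enters the wing.
- *Probe* moves to a state $z$ with probability $q$ and no reward. Otherwise it pays $\frac12$ and terminates.

At $z$ there is a coin of sign $\sigma$ and a *decoy* action that pays $\frac12$. For Theorem 4.3 the decoy terminates. For Theorem 4.2 it leads to a rewardless deterministic binary tree with $M'$ leaves, where $M'$ is the power of two in $(S/8,S/4]$. Each leaf has one terminating action.

Let $E$ be the event that the conclusion of Lemma B.1 holds, if there is a wing, and that the running frequency of $z$ under the probe never exceeds $4q$. Again $\mathbb P(E)\ge1/4$. Suppose $E$ holds and the coin is unlucky and has been played exactly $\nu$ times. Then

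$$\hat Q^\beta(\text{coin})\le\tfrac12-\Delta+\beta f(\nu).$$

For Theorem 4.3, $\beta f(\nu)\le1/(25\sqrt n)<\Delta$, so the decoy is strictly preferred.

For Theorem 4.2 there are two possibilities at the start of each episode.

- Some leaf has fewer than $\nu$ visits. Following the path to it gives $\hat Q^\beta(\text{decoy})\ge\frac12+\beta f(\nu)$, so the coin is not chosen at $z$.
- Every leaf has at least $\nu$ visits. Then the decoy and all triples of the tree have rounded count at least $\nu$, and the probe has rounded count at least $M'$. For large $C$,

$$\hat Q^\beta(\text{probe})\le\tfrac12+\beta\big[f(M')+4q(\log_2M'+2)f(\nu)\big]\le\tfrac12+9\beta\iota\bar w\le\tfrac12+\beta u<\hat Q^\beta(\text{safe}),$$

so $z$ is not reached.

The coin is therefore never played again, and Lemma B.2 applies with $O$ the event that the output chooses both the probe and the coin. The loss is at least $q\delta/2$ on $O^c$ when $\sigma=+1$, and on $O$ when $\sigma=-1$. For one of the two signs the error is at least $q\delta/320\ge c\epsilon$. ∎

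## C Proofs of the Corollaries

**Proof of Corollary 4.4.** Constants may depend on $\alpha$ or $\gamma$. For $f(n)=(1+n)^{-\alpha}$, we have $d_f(m)\asymp Hm^{-\min\{\alpha,1\}}$, with an extra factor $1+\ln m$ at $\alpha=1$.

The expression minimized in $w_f(\epsilon)$ is of order $\epsilon n^{1/2-\alpha}$ for $n\le1/\epsilon^2$, and of order $\epsilon^2n^{1-\alpha}$ beyond that. In the three phases its minimum is attained, up to constants, at $n=1$, $n=\lceil1/\epsilon^2\rceil$ and $n=\lfloor H/\epsilon^2\rfloor$. This gives, respectively,

$$w_f(\epsilon)\asymp\epsilon,\qquad w_f(\epsilon)\asymp\epsilon^{2\alpha},\qquad w_f(\epsilon)\asymp H^{1-\alpha}\epsilon^{2\alpha}.$$

Solving $d_f(m)\asymp w_f(\epsilon)$ gives the number of episodes in the table, and $\epsilon/w_f(\epsilon)$ gives the coefficient. Apply Theorem 4.1 with $\epsilon$ reduced by a logarithmic factor, and Theorems 4.2 and 4.3 with $\epsilon$ increased by a constant factor. The extra condition in Theorem 4.2 is needed only for $\alpha<\frac12$, where $S\ge8\epsilon^{-1/\alpha}$ gives $f(\lfloor S/8\rfloor)\le\epsilon$.

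For $f(n)=\gamma^n$, take $n=\lfloor H/\epsilon^2\rfloor$ and use $d_f(m)\ge H/m$. Theorem 4.2 applies whenever $C\iota^3Hm\le\gamma^{-n}$. For large $n$ this allows $m=\lceil\gamma^{-n/2}\rceil$, with $A=2$ and $S=O(n^2)$. ∎

**Proof of Corollary 4.5.** Constants may depend on $f$.

Assume statement 2. For $\epsilon\ge\sqrt{H/m}$ we have $w_f(\epsilon)=\Omega(\epsilon^2\iota^{-b})$, while $d_f(m)=O(\iota^{b+1}H/m)$. Theorem 4.1 therefore applies with $\epsilon=O(\iota^{b+1/2}\sqrt{H/m})$, unless this exceeds $1/8$, in which case the claimed bound is trivial. This proves statement 1 and the last assertion.

Assume statement 1. For large $H$ and $64\le n\le H$, put

$$t=\ln H,\quad A=2,\quad S=\lceil t^3\rceil,\quad m=Hn\lceil t^{2a+1}\rceil,\quad\epsilon=n^{-1/2}.$$

Then $\iota\asymp t$, and the assumed error is $O(t^{-1/2}\epsilon)<c\epsilon$. The hypothesis of Theorem 4.2 must fail at this $n$. Since $F(m)\ge F(H)$,

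$$f(n)\ge\Omega(t^{-3})\min\Big\{1,\ \frac{F(H)}{n\,t^{2a+1}}\Big\}.$$

Taking $n=H$ and using $F\ge1$ gives $Hf(H)\ge t^{-O(1)}$. Taking $n=\lceil t^{4/\alpha}\rceil$ makes the left side $O(t^{-4})$. The minimum is then attained by its second term, so $Hf(H)\le F(H)\le t^{O(1)}$. This is statement 2. ∎

## D Auxiliary Lemmas

**Lemma D.1 (standard inequalities).**

*(a) If $\mathbb EX=0$ and $|\eta X|\le1$, then $\mathbb E\exp(\eta X-\eta^2\operatorname{Var}X)\le1$.*

*(b) A binomial variable $X$ with mean $\mu$ satisfies $\mu/2-z\le X\le2\mu+z$ with probability at least $1-2e^{-z}$.*

*(c) The running means $\hat q_t$ of i.i.d. Bernoulli$(q)$ variables satisfy $\mathbb P(\sup_t\hat q_t>4q)\le1/4$ and $\mathbb P(\inf_{t\ge\nu}\hat q_t<q/2)\le4/(q\nu)$.*

*(d) If $X$ is Binomial$(T,\frac12)$ with $T\ge1$, then $\mathbb P(X\le T/2-\sqrt T/4)\ge3/32$.*

*Proof.* Part (a) follows from $e^y\le1+y+y^2$ for $|y|\le1$.

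Part (b) follows from Markov's inequality and $\mathbb Ee^{\pm X}\le\exp((e^{\pm1}-1)\mu)$.

For (c), the running means form a reverse martingale. Apply Doob's maximal inequality to $\hat q_t$ and to $(\hat q_t-q)^2$.

For (d), let $D=2X-T$, so that $\mathbb ED^2=T$ and $\mathbb ED^4\le3T^2$. The Paley–Zygmund inequality gives $\mathbb P(D^2\ge T/4)\ge3/16$, and $D$ is symmetric. ∎
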